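\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.05in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{On Stable Flows with Few Exceptions to Kirchhoff's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Nguyen replaced Kirchhoff's law in the stable flow problem by monotone piecewise linear mappings from inflow to outflow. They showed that finding a stable flow stays easy, while finding a cheapest one becomes NP-hard. We determine how many vertices must break the law before hardness appears. We allow continuous piecewise linear mappings through the origin, monotone or not, use Fleiner's blocking walks, and encode numbers in binary. A stable flow always exists. It can be found in polynomial time if at most two vertices break the law. Finding one is PPAD-complete if three do, even when two of the three are linear. Together with the monotone case, this is a full dichotomy. The same threshold governs Scarf's Lemma: bipartite stable allocation stays polynomial after adding two arbitrary weighted edges, and is PPAD-complete after adding three. When all mappings are linear, a cheapest stable flow can be found in polynomial time with one exceptional vertex, and is NP-hard to approximate with two.
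\end{abstract}

\section{Introduction}

\citet{GS} proved that stable marriages exist by giving an algorithm that finds one, and much of the later theory asks how far that algorithm can be pushed. It extends to divisible quantities \citep{BB}, to supply chains \citep{Ostrovsky}, and to the stable flows of \citet{Fleiner}. In Fleiner's model every intermediate agent ranks its suppliers and its customers and obeys Kirchhoff's law: it sells exactly as much as it buys.

Firms that transform or lose goods do not obey this law. \citet{LN} therefore let the outflow of a vertex be any monotone piecewise linear mapping of its inflow. They derived existence from Scarf's Lemma, which is PPAD-hard in general, and showed that their instances of it can be solved in polynomial time. They also showed that a cheapest stable flow, which is easy to find under Kirchhoff's law, is NP-hard to find in their model.

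This leaves two questions. Does their tractable class of Scarf instances survive a small change, such as one router that collapses under congestion, or one contract between two sellers? And how large a departure from Kirchhoff's law is needed to change the complexity? There is a reason to expect a few exceptions to be harmless. A Kirchhoff vertex passes a small change on one edge to just one other edge, so it can neither amplify a number nor copy it. Hardness proofs for equilibrium problems normally need such an operation at every gate of a circuit.

We show that this expectation fails, and we find the exact thresholds. Call a vertex \emph{exceptional} if it breaks Kirchhoff's law. For continuous piecewise linear mappings through the origin, with numbers in binary, the complexity is as follows.

\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
Exceptional vertices allowed & 1 & 2 & 3 or more\\ \hline
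Any stable flow, arbitrary mappings & polynomial & polynomial & PPAD-complete\\
Prescribed delivery, linear mappings & polynomial & PPAD-complete & PPAD-complete\\
Minimum cost, linear mappings & polynomial & NP-hard & NP-hard\\ \hline
\end{tabular}
\end{center}

Hardness in the first row needs only one non-monotone vertex. So, unless PPAD has polynomial time algorithms, bounds on the numbers of exceptional and of non-monotone vertices give exactly two tractable cases: that of Lin and Nguyen, and that of two exceptions.

Both sides of the threshold come from the way a Kirchhoff network responds to its supplies. When one supply varies, the response has only linearly many pieces. This lets us compute winding numbers in the plane, which handles two exceptions. When two supplies move in opposite directions, the response can have exponentially many pieces, and the network can read off the digits of a number. We show that three supplies with a constant sum are enough to read \emph{two} numbers and to run an arbitrary Boolean circuit on their digits.

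Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:alg} proves existence and gives the algorithm for two exceptional vertices.

Section~\ref{sec:hard} proves hardness for three and transfers both results to stable allocation. It also explains the role of large numbers. With a fixed number of exceptions, approximate solutions can be found in pseudo-polynomial time. With many linear vertices and one non-monotone vertex, even approximation with small numbers is PPAD-hard.

Section~\ref{sec:opt} returns to the linear networks of Lin and Nguyen and proves the last two rows of the table.

\subsubsection*{Related Work}

Stable flows under Kirchhoff's law can be found in polynomial time \citep{Fleiner,CM}. So can stable allocations with arbitrary weights on bipartite graphs \citep{DS}, and with unit weights on arbitrary graphs \citep{BF,DM}. The NP-hardness result of \citet{LN} rests on one of \citet{DS}, and neither bounds the number of multipliers.

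Scarf's Lemma \citep{Scarf} is PPAD-complete \citep{KPRST}. It remains so for hypergraphs of bounded degree \citep{IK} and for unimodular hypergraphs \citep{Csaji}. These theorems do not bound the number of hyperedges. As far as we know, PPAD-hardness was not known for instances that differ from a bipartite market in a bounded number of edges.

Several of our tools have antecedents. Describing stable outcomes by cutoffs is standard \citep{AL}, as is bisection by winding numbers \citep{HPV}. \citet{MS} studied the absence of fan-out in stable matching. Reading a number several times so that most readings are reliable goes back to \citet{DGP}. Our copying of bits resembles the purify gate of \citet{DFHM}, and a related folding by minima and maxima appears in \citet{HHS}. Hiding arbitrary behavior on an unordered hyperplane of a monotone system is an idea of \citet{Smale}.

\section{Preliminaries}\label{sec:prelim}

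\subsection{Generalized Stable Flow}

A network is a loopless digraph $(V\cup\{s,t\},E)$ with capacities $c(e)$. No edge enters $s$ or leaves $t$. Each $v\in V$ strictly ranks its incoming edges and, separately, its outgoing edges. It also has a continuous piecewise linear mapping $g_v:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $g_v(0)=0$, given by its list of segments. All numbers are rational and written in binary.

We call $v$ \emph{Kirchhoff} if $g_v(x)=x$, and \emph{exceptional} otherwise. We call it \emph{linear} if $g_v(x)=\mu x$ for some \emph{gain} $\mu>0$, and \emph{monotone} if $g_v$ is nondecreasing. A network is Kirchhoff, or linear, if all its vertices are.

Let $0\le f\le c$. An edge $uv$ with $f(uv)<c(uv)$ is \emph{unsaturated}. Such an edge is \emph{wanted by its tail} if $u=s$, or if $u$ has positive flow on an outgoing edge that it ranks lower. It is \emph{wanted by its head} if $v=t$, or if $v$ has positive flow on an incoming edge that it ranks lower.

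\begin{definition}\label{def:stable}
A \textbf{blocking walk} is a walk of unsaturated edges whose first edge is wanted by its tail and whose last edge is wanted by its head. The flow $f$ is \textbf{stable} if it has no blocking walk and $f_{out}(v)=g_v(f_{in}(v))$ for all $v\in V$.
\end{definition}

These are the blocking walks of \citet{Fleiner}. For strictly increasing mappings they coincide with those of \citet{LN}. For monotone mappings each of them is also blocking in the sense of that paper, so its algorithm returns a flow that is stable in our sense. At a non-monotone vertex, the definition describes an agent, such as a router, that does not turn traffic away while it has an open route onward. Our results on allocations and on linear networks do not depend on this convention.

Subdividing an edge by a Kirchhoff vertex does not change the stable flows, so we allow parallel edges. We use three known properties of Kirchhoff networks. A stable flow can be found in polynomial time, and an integral one exists if the capacities are integral \citep{Fleiner,CM}. A cheapest stable flow can also be found in polynomial time \citep{LN,DM}.

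\subsection{Generalized Stable Allocation}

An allocation instance has a set of agents, partitioned into two sides $I$ and $J$. Each agent $v$ has a quota $q_v>0$ and strictly ranks the edges that contain it. Each edge $e$ has two members, which may be on the same side. It has a capacity $u_e>0$ and a weight $a_{ve}>0$ for each member $v$. An allocation $x$ satisfies $0\le x_e\le u_e$ and $\sum_e a_{ve}x_e\le q_v$.

\begin{definition}
A member $v$ of $e$ \textbf{dominates} $e$ if its quota is met and $x$ vanishes on all edges that $v$ ranks below $e$. The allocation is \textbf{stable} if every edge with $x_e<u_e$ is dominated by one of its members. An edge is \textbf{regular} if it joins $I$ to $J$ and both its weights are $1$.
\end{definition}

Stability is defined in the same way when edges may have three members. Stable allocations are the dominating points of Scarf's Lemma for the matrix with one row for each quota and each capacity. Hence they exist, and finding one is in PPAD \citep{KPRST}.

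\subsection{Fixed Points and Rounding}

A \emph{linear circuit} uses rational constants, addition, maximum, and multiplication by rational constants. It has a Lipschitz constant of polynomial bit length, which can be computed gate by gate.

\begin{fact}[\citealp{EY,Mehta}]\label{fact:fixp}
Finding a fixed point of a linear circuit that maps a box into itself is in PPAD. It is PPAD-hard already when the box is a square.
\end{fact}

\begin{fact}\label{fact:round}
There is a polynomial $p$ such that a system of linear inequalities of encoding length $N$ is feasible whenever some point violates each inequality by at most $2^{-p(N)}$.
\end{fact}

The second fact holds because the least possible violation is the optimum of a linear program, and so has polynomial bit length.

\section{Flow Stability with Two Exceptional Vertices}\label{sec:alg}

\subsection{Cutoffs and Existence}

To \emph{fill} a ranked list of edges with an amount $y$ is to saturate them in order of preference until $y$ is used up. Let $c^{in}(v)$ and $c^{out}(v)$ be the total capacities entering and leaving $v$. A \emph{cutoff} $\theta_v\in[-c^{out}(v),c^{in}(v)]$ determines a \emph{bound} $\beta_v(e)$ on each edge at $v$:
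\begin{enumerate}
\item The outgoing edges are filled with $c^{out}(v)+\min(\theta_v,0)$.
\item The incoming edges are filled with $c^{in}(v)-\max(\theta_v,0)$.
\end{enumerate}
The terminals $s$ and $t$ put a bound $b(e)$ on each of their edges, which we call \emph{terminal edges}. Normally $b(e)=c(e)$. To lower the capacity of a terminal edge we lower $b(e)$, and continue to compute the bounds of vertices in $V$ from $c$. Define a flow and its \emph{excesses} by
\[
f^\theta(uv)=\min\{\beta_u(uv),\beta_v(uv)\},\qquad r_v=g_v(f^\theta_{in}(v))-f^\theta_{out}(v).
\]
We call $\theta$ \emph{balanced} if all excesses vanish.

\begin{lemma}\label{lem:cutoff}
Let the terminal edges have capacities $b$. A flow $f$ within the capacities has no blocking walk if and only if $f=f^\theta$ for some $\theta$, and such a $\theta$ can be computed from $f$ in polynomial time. In particular, the stable flows are the flows $f^\theta$ with $\theta$ balanced.
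\end{lemma}

The proof is in Appendix~\ref{app:cutoff}.

\begin{theorem}\label{thm:exist}
Every network has a stable flow, and finding one is in PPAD.
\end{theorem}

\begin{proof}
Map each $\theta_v$ to $\theta_v+r_v$, truncated to its interval. This map is a linear circuit. At the lower end of the interval the outflow is zero, so $r_v\ge0$. At the upper end the inflow is zero, so $r_v\le0$. Hence every fixed point is balanced. Apply Brouwer's theorem and Fact~\ref{fact:fixp}.
\end{proof}

\subsection{The Response of a Kirchhoff Network}

In this subsection the network is Kirchhoff and has no edge $st$. Write $b\preceq b'$ if $b\le b'$ on the edges leaving $s$ and $b\ge b'$ on the edges entering $t$. The last assertion of the next lemma is due to \citet{Fleiner}.

\begin{lemma}\label{lem:compare}
Let $b\preceq b'$, and let $\theta$ and $\theta'$ be balanced for $b$ and $b'$ respectively. Then their coordinatewise maximum is balanced for $b'$. The two flows differ on the terminal edges by at most $2\|b-b'\|_1$ in total. In particular, $b$ determines the flow on every terminal edge.
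\end{lemma}

\begin{proof}
The excess $r_v$ is nondecreasing in $b$ under $\preceq$, and in $\theta_u$ for $u\ne v$. The maximum $\theta''$ agrees at $v$ with $\theta$ or with $\theta'$, so $r_v(b',\theta'')\ge0$.

Let $\phi(b,\theta)$ list the flows on the terminal edges, with a minus sign for the edges entering $t$. Its entries sum to $\sum_v r_v$, and each is nonincreasing in $\theta$. Thus $\phi(b',\theta'')\le\phi(b',\theta')$. The left side has nonnegative sum and the right side has sum zero. So they are equal, and $\theta''$ is balanced.

Finally, $\phi(b',\theta)$ is within $\ell_1$ distance $\|b-b'\|_1$ of $\phi(b,\theta)$, so its sum is at most $\|b-b'\|_1$. It is entrywise at least $\phi(b',\theta'')$, whose sum is zero. Hence it is also within $\|b-b'\|_1$ of $\phi(b',\theta'')=\phi(b',\theta')$.
\end{proof}

\begin{lemma}\label{lem:pieces}
As one terminal bound varies over an interval, the terminal flows are piecewise linear functions of it, with $O(|E|)$ pieces and integer slopes. The pieces can be computed in polynomial time.
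\end{lemma}

The reason is that the cutoffs can be chosen to move in one direction, so each edge changes its behavior only a few times. The proof is in Appendix~\ref{app:pieces}.

\subsection{Searching the Plane}

A \emph{planar system} consists of the following data.
\begin{enumerate}
\item A Kirchhoff network with no edge $st$, and a rectangle $Z_1\times Z_2$ of parameters $z=(z_1,z_2)$.
\item Terminal bounds, each a continuous piecewise linear function of $z_1$ alone or of $z_2$ alone. Between consecutive breakpoints in $Z_i$, at most one bound varies with $z_i$.
\item Two functions $R_1,R_2$. Each has the form $g(\ell)-\ell'$, where $g$ is continuous and piecewise linear and $\ell,\ell'$ are affine functions of the terminal flows.
\end{enumerate}
By Lemma~\ref{lem:compare}, $R=(R_1,R_2)$ is a well-defined function of $z$, with a Lipschitz constant of polynomial bit length.

\begin{lemma}\label{lem:plane}
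Suppose that $R_1\ge0$ on the left side of the rectangle and $R_1\le0$ on the right side. Suppose also that $R_2\ge0$ at the zeros of $R_1$ on the bottom side, and $R_2\le0$ at those on the top side. Then a point $z$ with $R(z)=0$, together with balanced cutoffs, can be found in polynomial time.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pieces}, $R$ maps any horizontal or vertical segment to a polygonal path with polynomially many pieces, which we can compute. If such a path ever meets the origin, we stop. Otherwise we can compute the winding number of $R$ around any axis-parallel rectangle.

Traverse the boundary of $Z_1\times Z_2$ counterclockwise from the bottom left corner, and follow the argument of $R$ continuously from a starting value in $(-\pi/2,\pi/2]$. The hypotheses keep it in $(-\pi/2,3\pi/2)$ on the bottom, in $[\pi/2,3\pi/2]$ on the right, in $(\pi/2,5\pi/2)$ on the top, and in $[3\pi/2,5\pi/2]$ on the left. So the winding number is $1$.

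Repeatedly bisect the longer side and keep a half with nonzero winding number. Every rectangle kept contains a zero of $R$. After a number of steps polynomial in the input length and $\log(1/\varepsilon)$, a corner $z$ satisfies $\|R(z)\|_\infty\le\varepsilon$. Compute balanced cutoffs $\theta$ at $z$.

Now fix the segments that contain $z_1$, $z_2$, each $\theta_v$ and the argument of each $g$. Also fix, for each edge, which of its two bounds is smaller. These choices define a polytope in $(z,\theta)$ on which the excesses and $R$ are affine. Add the equations $r=0$ and $R=0$. The resulting system has polynomial encoding length, independent of $\varepsilon$, and our point violates it by at most $\varepsilon$. For $\varepsilon$ as in Fact~\ref{fact:round} it is feasible, and linear programming solves it.
\end{proof}

\begin{theorem}\label{thm:two}
A stable flow can be found in polynomial time if at most two vertices are exceptional.
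\end{theorem}

\begin{proof}
Subdivide every edge. Then \emph{open} each exceptional vertex $v$: redirect its incoming edges to $t$, start its outgoing edges at $s$, and give these edges the terminal bounds $\beta_v(e)$. For the $i$th exceptional vertex take $z_i=\theta_v$ and $R_i=r_v$. If there are fewer than two, add dummy parameters with $R_i\equiv0$. This is a planar system, and the required signs were checked in Theorem~\ref{thm:exist}. A zero of $R$ gives balanced cutoffs for the whole network.
\end{proof}

\section{Reductions to Stable Flow Problems}\label{sec:hard}

\begin{theorem}\label{thm:main}
Fix $k,d\in\{0,1,2,\dots,\infty\}$. Consider networks with at most $k$ exceptional vertices, at most $d$ of which are non-monotone. A stable flow can be found in polynomial time if $k\le2$ or $d=0$. Otherwise the problem is PPAD-complete, and hardness holds with two linear exceptional vertices and one non-monotone vertex.
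\end{theorem}

The case $d=0$ is due to \citet{LN}. The case $k\le2$ is Theorem~\ref{thm:two}, and membership in PPAD is Theorem~\ref{thm:exist}. The next two subsections prove hardness.

\subsection{Computing with Kirchhoff Vertices}

In our constructions every Kirchhoff vertex ranks last an \emph{overflow} edge to $t$, whose capacity exceeds any possible inflow. Every exceptional vertex has a single outgoing edge, which leads to a Kirchhoff vertex and is too large to be saturated. So an unsaturated walk leads from every vertex to $t$, and any edge wanted by its tail starts a blocking walk. This proves the following.

\begin{lemma}\label{lem:greedy}
In such a network, a flow has no blocking walk if and only if all edges leaving $s$ are saturated and every vertex fills its outgoing edges with its outflow.
\end{lemma}

An edge carries the \emph{signal} $y$ if its flow is $y$ plus a fixed offset. Signals are bounded and may be negative. Adding a constant to a signal only changes the offset.

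By Lemma~\ref{lem:greedy}, a Kirchhoff vertex \emph{adds} its incoming signals and \emph{cuts} the sum $y$ at prescribed thresholds. The edge that lies between consecutive thresholds $\tau<\tau'$ has capacity $\tau'-\tau$ and receives the flow $\min\{\tau'-\tau,\max(y-\tau,0)\}$. We call this a \emph{slice}. If necessary, an edge from $s$ shifts the inflow so that all thresholds correspond to positive amounts. Each signal can be used only once, and unused slices go to $t$.

A \emph{bit of amplitude $\alpha$} is an edge of capacity $\alpha$. It is $1$ if saturated, $0$ if empty, and undetermined otherwise. Fix a small $\delta>0$. We need three gadgets.

\begin{enumerate}
\item \textbf{Tap at $\tau$.} Cut $y$ at $\tau$ and $\tau+\delta$. The middle slice is a bit, which is $0$ if $y\le\tau$ and $1$ if $y\ge\tau+\delta$. Add the other two slices. This gives a signal in $[y-\delta,y]$, which takes the place of $y$.

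\item \textbf{Boolean gates.} Cutting a bit in the middle gives two copies of half the amplitude. This also lets us equalize amplitudes. Add two bits of amplitude $\alpha$ and cut at $\alpha$. The lower slice is their OR and the upper slice is their AND. An OR with an input $1$ is $1$, and an AND with an input $0$ is $0$, even if the other input is undetermined. Thus we can evaluate a monotone circuit of size $S$ with output amplitude $\delta2^{-O(S)}$. By De Morgan's laws we can evaluate any Boolean circuit, provided each input bit comes with its complement.

\item \textbf{Fold by $\kappa$.} Cut two signals $p,q$ at $0$ and form
\[
p'=\max(p,0)+\max(q,0)-\kappa,\qquad q'=\min(p,0)+\min(q,0)+\kappa.
\]
A fold preserves $p+q$ and does not increase $\ell_1$ distances between pairs. It maps $(x,-x)$ to $(x',-x')$, where $x'=|x|-\kappa$.
\end{enumerate}

Divide $[-2^{n-1}h,2^{n-1}h]$ into $2^n$ \emph{cells} of width $h$. For $x$ in this interval put
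\begin{equation}\label{eq:tent}
x_1=x,\qquad x_{j+1}=|x_j|-2^{n-1-j}h\quad(j=1,\dots,n).
\end{equation}
The signs of $x_1,\dots,x_n$ are constant inside each cell, and form its \emph{code}. Every sign pattern is the code of exactly one cell. Its center is found by solving \eqref{eq:tent} backward from $x_{n+1}=0$.

The \emph{reader of width $h$} takes a pair $(p,q)$ and does the following for $j=1,\dots,n$.
\begin{enumerate}
\item For $i=1,\dots,5$, tap the first signal at $ih/20$ and the second at $-ih/20$.
\item Fold the pair by $2^{n-1-j}h$.
\end{enumerate}
The $2n$ bits with index $i$ form the $i$th \emph{reading}. The \emph{output} of the reader is the sum of the final pair. It is always within $10n\delta$ of $p+q$.

\begin{lemma}\label{lem:reader}
Suppose $|x|\le2^{n-1}h$ and $|p-x|+|q+x|+(10n+1)\delta<h/40$. Then at least four readings are valid: each consists of the code of a cell whose center is within $h$ of $x$, together with the complement of that code.
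\end{lemma}

The proof is in Appendix~\ref{app:reader}.

\subsection{From Brouwer's Theorem to Stable Flow}\label{sec:brouwer}

Start from a planar instance of Fact~\ref{fact:fixp}. After rescaling and truncating its inputs, it is a linear circuit $F:\mathbb R^2\to[-1,1]^2$ with Lipschitz constant $\Lambda\ge1$ in the maximum norm. Put
\[
\Delta(z)=F(z)-z,\qquad H_A=\Delta_1+\Delta_2,\qquad H_B=\Delta_2-\Delta_1 .
\]
It suffices to find $z$ with $\|\Delta(z)\|_\infty\le\varepsilon$, for a suitable $\varepsilon<1$ of polynomial bit length. Indeed, we can then fix the argument that each maximum gate selects at $z$ and apply Fact~\ref{fact:round}.

Choose $n$ so that $h=16/2^n\le\varepsilon/(4\Lambda)$. Let $\rho=h/1000$, and let $\delta$ be the largest power of two that is at most $\rho h/(10^4n)$. The network has three input signals $A,B\in[-4,4]$ and $C\in[-16,16]$. They represent the point
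\[
z=\Big(A,\ \frac{A+B}{\rho}\Big).
\]
A reader needs two opposite signals, so two coordinates would seem to need four. The factor $\rho$ saves one. When $z_2$ is bounded, $A$ and $B$ are opposite on the scale of the first reader. The error $A+B$ survives that reader, and it becomes the input of a much finer one.

\begin{enumerate}
\item Apply the reader of width $h$ to $(A,B)$. Call its output $Y$.
\item Tap $C$ at $-7.5\rho$ and at $7.5\rho$, obtaining bits $U$ and $W$. Call the remaining signal $C'$.
\item Apply the reader of width $\rho h$ to $(Y,C')$. Call its output $L$.
\item For $i=1,\dots,5$, feed the $i$th readings of both readers to a Boolean circuit. It decodes the two cell centers and divides the second by $\rho$, obtaining a point $z^i$. It outputs the truth values of $H_A(z^i)>0$ and $H_B(z^i)>0$.
\item Let $M_A$ be the majority of the five values for $H_A$, computed as the OR over all triples of their ANDs. Put $\sigma_A=W\vee(U\wedge M_A)$. Define $M_B$ and $\sigma_B$ likewise.
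\item Send $\sigma_A$, of amplitude $\alpha$, through a linear vertex of gain $8/\alpha$. Its outgoing edge carries the input $A$, with flow $A+4$. Do the same for $\sigma_B$ and $B$.
\end{enumerate}
The construction takes polynomial time, and only step 6 uses exceptional vertices. It ensures that $A=4$ if $\sigma_A=1$ and $A=-4$ if $\sigma_A=0$, and likewise for $B$. Counting the taps gives
\begin{equation}\label{eq:level}
|L-(A+B+C)|\le(20n+2)\delta .
\end{equation}
We have not yet said where $C$ comes from, and the next lemma does not depend on this.

\begin{lemma}\label{lem:core}
In every stable flow with $|L|\le\delta$, the point $z$ satisfies $\|\Delta(z)\|_\infty\le\varepsilon$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:signs}
H_A(z)>\varepsilon\ \Rightarrow\ \sigma_A=1,\qquad H_A(z)<-\varepsilon\ \Rightarrow\ \sigma_A=0,
\end{equation}
and likewise for $B$. By \eqref{eq:level}, $|C+\rho z_2|\le(20n+3)\delta$. Hence $U=1$ if $z_2\le7$, and $U=0$ if $z_2\ge8$. Similarly, $W=0$ if $z_2\ge-7$, and $W=1$ if $z_2\le-8$.

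Suppose $|z_2|\le8$. Lemma~\ref{lem:reader} applies to the first reader with $x=A$, because $8\rho+(10n+1)\delta<h/40$. It applies to the second with $x=A+B$, because
\[
|Y-x|+|C'+x|+(10n+1)\delta\le(40n+6)\delta<\rho h/40 .
\]
So for at least three indices $i$ both readings are valid. For these, $\|z^i-z\|_\infty\le h$, and so $|H_A(z^i)-H_A(z)|\le4\Lambda h\le\varepsilon$. Three equal inputs determine the majority, whatever the other two are. Thus \eqref{eq:signs} holds with $M_A$ in place of $\sigma_A$.

This proves \eqref{eq:signs} when $|z_2|\le7$. If $z_2\ge7$, then $\Delta_2\le-6$ and $|\Delta_1|\le5$, so $H_A,H_B\le-1$. In this case $W=0$, and either $U=0$ or $M_A=M_B=0$. Hence $\sigma_A=\sigma_B=0$. If $z_2\le-7$, then $H_A,H_B\ge1$ and $U=1$, and either $W=1$ or $M_A=M_B=1$. Hence $\sigma_A=\sigma_B=1$. This establishes \eqref{eq:signs}.

Now we use the feedback. If $z_2\ge7$, then $A=B=-4$, contradicting $z_2>0$. Symmetrically, $z_2\le-7$ is impossible. So $|A+B|<1$. If $A\ge3$, then $B<-2$ and $H_A-H_B=2\Delta_1\le-4$. Hence $H_A\le-2$ or $H_B\ge2$, which forces $A=-4$ or $B=4$, a contradiction. Symmetrically, $A\le-3$ is impossible.

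Therefore $|A|<3$ and $|B|<4$, and both $\sigma_A$ and $\sigma_B$ are undetermined. By \eqref{eq:signs}, $|H_A|,|H_B|\le\varepsilon$. The coordinates of $\Delta$ are $(H_A\mp H_B)/2$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Tap $L$ at $0$, obtaining a bit $\sigma_C$. Send it, together with $32$ units from $s$, into a third exceptional vertex. Its mapping is $g(x)=x$ on $[0,32]$, falls linearly to zero on $[32,32+\delta]$, and is zero afterward. Its outgoing edge carries $C$, with flow $C+16$.

If $L\ge\delta$, then $\sigma_C=1$ and $C=-16$, so \eqref{eq:level} gives $L<0$. If $L\le0$, then $\sigma_C=0$ and $C=16$, so $L>0$. Thus every stable flow has $0<L<\delta$, and Lemma~\ref{lem:core} applies.
\end{proof}

\subsection{Stable Flow and Generalized Stable Allocation}

\begin{theorem}\label{thm:alloc}
Given the partition $I\cup J$, a stable allocation can be found in polynomial time if every edge has two members and at most two edges are irregular. The problem is PPAD-complete in each of the following cases.
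\begin{enumerate}
\item Three edges are irregular. Two of them join $I$ to $J$, and one lies inside $I$.
\item All weights are $1$. Three edges have three members, and all others are regular.
\item All weights are $1$ or $2$. One edge lies inside $I$, and all others join $I$ to $J$.
\end{enumerate}
\end{theorem}

For the algorithm, each irregular edge becomes one parameter of a planar system. For hardness, the edge inside $I$ takes the place of the non-monotone vertex. The proof is in Appendix~\ref{app:alloc}.

\subsection{Approximation and the Size of the Numbers}

The reduction above uses exponentially large numbers. Call a flow \emph{$\varepsilon$-stable} if it has no blocking walk, is conserved at the Kirchhoff vertices, and satisfies $|f_{out}(v)-g_v(f_{in}(v))|\le\varepsilon$ at the others.

\begin{theorem}\label{thm:approx}
Let $\varepsilon\le1/2$, and let $\Gamma\ge1$ bound the total capacity and the absolute values of all slopes. With $k$ exceptional vertices, an $\varepsilon$-stable flow can be found in time $(k\Gamma/\varepsilon)^{O(k)}$ times a polynomial in the input length.

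If $k$ is unbounded, the problem is PPAD-hard, even when all vertices but one are linear, and $1/\varepsilon$ and all numerators and denominators in the input are polynomially bounded.
\end{theorem}

\begin{proof}
Open the exceptional vertices as in Theorem~\ref{thm:two}, and try all their cutoffs on a grid of spacing $\varepsilon/(2k\Gamma)$. By Theorem~\ref{thm:exist} and Lemma~\ref{lem:compare}, some grid point has all excesses within $\varepsilon$ of zero.

For hardness we use threshold games \citep{DFHM}. Given sets $N_i\subseteq\{1,\dots,n\}$, it is PPAD-hard to find $x\in[0,1]^n$ such that $x_i\le0.1$ whenever $\sum_{j\in N_i}x_j>0.6$, and $x_i\ge0.9$ whenever $\sum_{j\in N_i}x_j<0.4$.

Let $\varepsilon=1/(200n)$. To copy a flow in $[0,3n]$, cut it into slices of width $\varepsilon/(n+1)$ and deal them cyclically to $n+1$ linear vertices of gain $n+1$. Each outflow is within $2\varepsilon$ of the original. Build the following network.
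\begin{enumerate}
\item Send one copy of every $x_j$, and $2n$ units from $s$, into a vertex with mapping $g(y)=\max\{0,\min(y,4n-y)\}$. Its outflow approximates $2n-\sum_jx_j$.
\item For each $i$, add a copy of this outflow to copies of all $x_j$ with $j\notin N_i$.
\item Send the slice of this sum between $2n-0.55$ and $2n-0.45$ through a vertex of gain $10$. Its outflow is $x_i$.
\end{enumerate}
By Lemma~\ref{lem:greedy}, in an $\varepsilon$-stable flow the sum in step 2 is within $(5n+3)\varepsilon<0.05$ of $2n-\sum_{j\in N_i}\min(x_j,1)$. So the numbers $\min(x_i,1)$ solve the game.
\end{proof}

\section{The Optimal Stable Flow Problem}\label{sec:opt}

In a linear network some stable flow is easy to find, however many vertices are exceptional. We now ask for a particular one.

\subsection{Minimum Cost}

Each edge has a nonnegative price, and the cost of a flow is the sum over the edges of price times flow.

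\begin{theorem}\label{thm:cost}
In a linear network with at most one exceptional vertex, a cheapest stable flow can be found in polynomial time. With two exceptional vertices, it is NP-hard to decide whether some stable flow has cost zero. Hence it is NP-hard to approximate the minimum cost within any factor.
\end{theorem}

With one exceptional vertex, Lemma~\ref{lem:pieces} leaves only polynomially many possible inflows for it. With two, repeated folding produces a stable flow for every truth assignment. The proof is in Appendix~\ref{app:cost}.

\begin{remark}
Reversing all edges and exchanging $s$ with $t$ preserves stability and inverts the gains. So hardness also holds when both exceptional vertices lose flow.
\end{remark}

\subsection{Prescribed Delivery}

A producer may want to know how much to supply so that a customer receives exactly its order.

\begin{definition}
The \textbf{delivery problem} specifies an edge $e_0$ leaving $s$, an edge $e_1$ entering $t$, and a number $D$. It is promised that every stable flow has $f(e_1)\le D$ when $e_0$ has capacity $0$, and $f(e_1)\ge D$ when $e_0$ has capacity $c(e_0)$. The task is to find a capacity in $[0,c(e_0)]$ for $e_0$ and a stable flow with $f(e_1)=D$.
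\end{definition}

\begin{theorem}\label{thm:delivery}
The delivery problem always has a solution. It can be solved in polynomial time if at most one vertex is exceptional. It is PPAD-complete in general, and already for linear networks with two exceptional vertices.
\end{theorem}

\begin{proof}
Add to the map of Theorem~\ref{thm:exist} the coordinate $b(e_0)\mapsto b(e_0)+D-f^\theta(e_1)$, truncated to $[0,c(e_0)]$. A fixed point is balanced, and the promise gives $f^\theta(e_1)=D$ even at the ends of the interval. This proves existence and reduces the problem to one in PPAD.

With one exceptional vertex $v$, subdivide every edge and open $v$. Apply Lemma~\ref{lem:plane} with $z=(\theta_v,b(e_0))$ and $R=(r_v,\,D-f(e_1))$.

For hardness, use steps 1--6 of Section~\ref{sec:brouwer}. Let $e_0$ have capacity $32$ and carry $C$, with flow $C+16$. Let $e_1$ carry $L$, and let $D$ be the flow that represents $L=0$. The promise follows from \eqref{eq:level}, and Lemma~\ref{lem:core} applies to every solution.
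\end{proof}

\begin{corollary}
In linear networks with three exceptional vertices, it is PPAD-hard to find a stable flow different from two given ones, even when one is guaranteed to exist.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, obtain $C+16$ instead by sending $\sigma_C$ alone through a linear vertex of gain $32/\delta$. If $L>\delta$, then $C=16$ and $W=1$, so $A=B=4$. If $L<0$, then $C=-16$ and $U=W=0$, so $A=B=-4$. These two triples determine two stable flows. Lemma~\ref{lem:core} applies to any other.

Another one exists. Regard $L$ and the outputs $A',B'$ of step 6 as continuous functions of $(A,B,C)$. The functions $A'-A$, $B'-B$ and $\delta(C+16)/32-L$ are nonnegative where $A$, $B$ and $C$ respectively are least, and nonpositive where they are greatest. By the Poincar\'e--Miranda theorem they have a common zero. This is a stable flow with $0\le L\le\delta$.
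\end{proof}

\section{Conclusion}

A network that obeys Kirchhoff's law can already carry out an arbitrary Boolean computation, although only at a very small scale. Two or three exceptional vertices are enough to feed the result back and make stability problems hard. With one exception fewer, each of the three problems in our table is polynomial.

Our networks with three exceptional vertices have exponentially large slopes. We do not know the complexity of finding an exact stable flow when both the number of exceptional vertices and their slopes are bounded by constants.

\appendix
\begin{center}{\bf\huge Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:cutoff}}\label{app:cutoff}

Cutoffs $\to$ no blocking walk:

Consider an unsaturated walk of $f^\theta$ whose first edge $e=uv$ is wanted by its tail. The bound of $u$ on $e$ is at least the capacity of $e$. Hence $f^\theta(e)=\beta_v(e)$, and this bound is below the capacity. It follows that $v\ne t$, that $\theta_v>0$, and that $v$ puts the bound zero on every incoming edge ranked below $e$. So $e$ is not wanted by its head. Since $\theta_v>0$, all outgoing bounds of $v$ are full, and the same argument applies to the next edge. By induction, the walk is not blocking.

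\medskip\noindent No blocking walk $\to$ cutoffs:

Let $S$ be the set of last vertices of unsaturated walks whose first edge is wanted by its tail. Then $t\notin S$. For $v\in S$, take the largest $\theta_v\ge0$ whose bounds are at least $f$. For $v\in V\setminus S$, take the smallest $\theta_v\le0$ with this property. Then $f^\theta\ge f$, with equality on saturated edges.

Let $e=uv$ be unsaturated. If $u\in S$ or $e$ is wanted by its tail, then $v\in S$ and $e$ is not wanted by its head. The choice of $\theta_v$ then gives $\beta_v(e)=f(e)$. Otherwise $u\in V\setminus S$, and $u$ uses no outgoing edge ranked below $e$, so $\beta_u(e)=f(e)$. Thus $f^\theta=f$. \qed

\section{Proof of Lemma~\ref{lem:pieces}}\label{app:pieces}

Let $\lambda$ be the varying bound or its negative, with the sign chosen so that $b$ increases with $\lambda$ under $\preceq$. The \emph{type} of a pair $(\lambda,\theta)$ records two things:
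\begin{enumerate}
\item for each $v$, how many breakpoints of its bounds lie below $\theta_v$;
\item for each edge $uv$, whether $\beta_u(uv)\le\beta_v(uv)$.
\end{enumerate}
Each difference $\beta_u(uv)-\beta_v(uv)$ is nondecreasing in $(\lambda,\theta)$. So along an increasing sequence of pairs the type changes $O(|E|)$ times.

The weak inequalities that describe a type define a polytope on which $f^\theta$ is affine. Intersect it with the balance equations and project onto $\lambda$. This gives an interval. By convexity and the uniqueness in Lemma~\ref{lem:compare}, the terminal flows are affine on it. The endpoints of all these intervals have polynomial bit length. So we can compute $\varepsilon>0$, also of polynomial bit length, that is smaller than the distance between any two distinct endpoints.

Sweep from left to right. Having reached an endpoint $\lambda$, compute balanced cutoffs at $\lambda+\varepsilon$. Replace them by their maximum with the cutoffs of the previous step, if there was one. They remain balanced by Lemma~\ref{lem:compare}. The interval of the resulting type contains $[\lambda,\lambda+\varepsilon]$. Find its right endpoint by linear programming, evaluate the terminal flows there, and continue. The sampled pairs increase and have distinct types, so there are $O(|E|)$ steps.

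For the slopes, scale all capacities and fixed bounds so that they are integers and a given piece contains two consecutive integers. Scaling does not change the slopes. At both integers there is an integral stable flow, so the slopes are integers. \qed

\section{Proof of Lemma~\ref{lem:reader}}\label{app:reader}

A fold does not increase $\ell_1$ distances, and a tap moves one signal by at most $\delta$. So during the taps of round $j$, the pair is within $\ell_1$ distance $h/40-\delta$ of $(x_j,-x_j)$. The two bits of reading $i$ in that round are therefore $(1,0)$ if $x_j\ge ih/20+h/40$, and $(0,1)$ if $x_j\le ih/20-h/40$.

Let $y$ be a cell endpoint nearest to $x$, and define $y_1,\dots,y_n$ by \eqref{eq:tent}. These numbers are multiples of $h$. If one of them is zero, each later one is an endpoint of its range. So at most one of them is zero.

If $y_j\ne0$, then $|x_j|\ge h/2$ and $x_j$ has the sign of $y_j$. This is also the $j$th sign of every cell touching $y$. Since $5h/20+h/40<h/2$, all five readings report it.

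If $y_j=0$, then two cells touch $y$, and their codes differ exactly in position $j$. Either answer in that position is then valid. At most one index $i$ has $|x_j-ih/20|<h/40$, so at most one reading fails to give an answer. Finally, a cell touching $y$ has its center within $h$ of $x$. \qed

\section{Proof of Theorem~\ref{thm:alloc}}\label{app:alloc}

\paragraph{The algorithm.} Build a planar system as follows.
\begin{enumerate}
\item Make every agent a Kirchhoff vertex. Add an edge $si$ of capacity $q_i$ for $i\in I$, and an edge $jt$ of capacity $q_j$ for $j\in J$. Direct the regular edges from $I$ to $J$.
\item For each member $v$ of an irregular edge $e$, add a terminal edge $e_v$ of capacity $a_{ve}u_e$, which $v$ ranks in the position of $e$. It goes from $v$ to $t$ if $v\in I$, and from $s$ to $v$ if $v\in J$.
\item For the $i$th irregular edge $e=\{v,w\}$, take $z_i\in[-1,1]$ and put
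\[
b(e_w)=c(e_w)\big(1+\min(z_i,0)\big),\qquad b(e_v)=c(e_v)\big(1-\max(z_i,0)\big).
\]
Let $R_i=f(e_v)/a_{ve}-f(e_w)/a_{we}$. Add dummy parameters if needed.
\end{enumerate}
We have $R_i\ge0$ at $z_i=-1$ and $R_i\le0$ at $z_i=1$, so Lemma~\ref{lem:plane} finds a zero. Set $x_e=f(e)$ on regular edges and $x_e=f(e_v)/a_{ve}$ on irregular ones. This is an allocation.

Suppose $x_e<u_e$. Then some member of $e$ puts a bound below the capacity on the corresponding network edge. For an irregular edge this holds because one of its two terminal bounds is full. Suppose the member is $i\in I$. Then $\theta_i<0$, so $si$ is saturated and the quota of $i$ is met. All edges that $i$ ranks lower have bound zero, so $i$ dominates $e$. The case of a member in $J$ is symmetric.

\paragraph{Hardness.} We translate the Kirchhoff part of the network of Theorem~\ref{thm:main}. Let $Q$ exceed every possible inflow.
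\begin{enumerate}
\item Replace each Kirchhoff vertex $v$ by agents $v^{out}\in I$ and $v^{in}\in J$ of quota $Q$. Join them by a \emph{link} of capacity $Q+1$, ranked first by $v^{out}$ and last by $v^{in}$.
\item Replace $s$ and $t$ by agents $s^{out}\in I$ and $t^{in}\in J$ whose quotas are too large to be met.
\item Replace each edge $uv$ by a regular edge $u^{out}v^{in}$ with the same capacity and ranks.
\end{enumerate}
In a stable allocation each link is dominated. If $v^{out}$ dominates it, the link carries $Q$. So in either case the quota of $v^{in}$ is met. The link therefore carries $Q$ minus the inflow of $v$, which is positive, and $v^{in}$ dominates no other edge.

Hence every other unsaturated edge is dominated at its tail. This includes the overflow edge, so the quota of $v^{out}$ is met. Thus $v^{out}$ fills its other edges with the inflow of $v$, and the edges from $s$ are saturated. This is the behavior described in Lemma~\ref{lem:greedy}. It remains to supply the feedback.

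\emph{Case 1.} Replace a linear vertex of gain $\mu$ between $u$ and $w$ by one edge $u^{out}w^{in}$, with weights $1$ and $\mu$ and with the capacity and rank of the incoming bit. Replace the non-monotone vertex and its supply from $s$ by an agent $i^*\in I$ of quota $32$. Its first choice is the edge $\sigma_C$, which now lies inside $I$ and has weight $32/\delta$ at $i^*$. Its second choice is the edge carrying $C$, of capacity $33$.

The agent $i^*$ dominates $\sigma_C$ only when that edge is saturated, so $\sigma_C$ keeps its value. The edge carrying $C$ must be dominated by $i^*$, so it takes the rest of the quota. Thus $C=-16$ if $\sigma_C=1$, and $C=16$ if $\sigma_C=0$. The proof of Theorem~\ref{thm:main} now applies.

\emph{Case 2.} That proof uses only the ranges of $A,B,C$ and their values when the corresponding bits are $0$ or $1$. For each of the three bits $\sigma$, of amplitude $\alpha$, add a new vertex $v$ with an overflow edge, translated as above, and let $\sigma$ enter it. After its link, $v^{out}$ ranks an edge to $t^{in}$ of capacity $\alpha/2$, and then an edge $e$ with three members and unit weights.

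Two members of $e$ are $v^{out}$ and $v^{in}$. For $\sigma_A$ and $\sigma_B$, the third member is the agent that receives $A$ or $B$, and $u_e=8$. For $\sigma_C$, the third member is $i^*$, which ranks $e$ first, and $u_e=32$. As before, an unsaturated $e$ can be dominated only by $v^{out}$. Hence
\[
x_e=\min\{u_e,\ \max(x_e+x_\sigma-\alpha/2,\,0)\}.
\]
This forces $x_e=u_e$ if $\sigma=1$ and $x_e=0$ if $\sigma=0$, as required.

\emph{Case 3.} The three large weights of Case 1 are powers of two. Produce each by a chain of Kirchhoff vertices joined by edges with weights $1$ and $2$. The chain for $\sigma_C$ ends in an edge to $i^*$ with capacity $32$ and unit weights. \qed

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

\paragraph{One exceptional vertex.} Let $v$ have gain $\mu\ne1$. Subdivide every edge, keeping its price on one half, and open $v$. By Lemma~\ref{lem:pieces}, its inflow $x$ and outflow $y$ are piecewise linear functions of $\theta_v$ with polynomially many computable pieces.

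The slopes $x',y'$ are integers, and $|x'|+|y'|\le2$ by Lemma~\ref{lem:compare}. So $y'=\mu x'$ is possible only if $x'=y'=0$. Each piece therefore yields at most one pair $(x,y)$ with $y=\mu x$. We list these pairs, separately for $\theta_v\le0$ and for $\theta_v\ge0$.

For a pair with $\theta_v\le0$, form a Kirchhoff network as follows. Redirect the incoming edges of $v$ to $t$, make $v$ Kirchhoff, and feed it by a free edge from $s$ of capacity $y$. Cutoffs that are balanced in the original network, have $\theta_v\le0$ and yield $(x,y)$ are balanced in the new one.

Conversely, since such cutoffs exist, Lemma~\ref{lem:compare} shows that every stable flow of the new network saturates the new edge and puts a total of $x$ on the redirected edges. Its cutoff at $v$ is then nonpositive, and its cutoffs are balanced in the original network.

For a pair with $\theta_v\ge0$ the construction is symmetric: start the outgoing edges of $v$ at $s$, and drain $v$ by a free edge to $t$ of capacity $x$. So the set of stable flows is the union of the sets of stable flows of polynomially many Kirchhoff networks. We minimize the cost over each.

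\paragraph{Two exceptional vertices.} Take a 3SAT formula with $n$ variables and $m$ clauses. Put $N=2^n$ and $\delta=1/(20n(m+1))$. The input signals are $(p_1,q_1)=(A,B)\in[-N/2,N/2]^2$.
\begin{enumerate}
\item For $j=1,\dots,n$, remove from $p_j$ the slices between $0,\delta,\dots,(m+1)\delta$. Call these bits $P_j^0,\dots,P_j^m$, in increasing order. Obtain $Q_j^0,\dots,Q_j^m$ from $q_j$ in the same way. Fold the remaining pair by $2^{n-1-j}$ to get $(p_{j+1},q_{j+1})$.
\item Send the slice of $p_{n+1}$ between $-1/4$ and $1/4$ through a vertex of gain $2N$, whose outflow is $A+N/2$. Do the same for $q_{n+1}$ and $B$.
\item For each $j$, send $P_j^0\wedge Q_j^0$ to $t$ at price $1$.
\item For clause $i$, form the OR of its literals, using $P_j^i$ for variable $j$ and $Q_j^i$ for its negation. Send this bit to a new Kirchhoff vertex $w_i$ without an overflow edge. Give $w_i$ a second, less preferred, incoming edge $sw_i$ of price $1$, and one outgoing edge $w_it$. All three edges have capacity $\delta$.
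\end{enumerate}
All other prices are zero.

Suppose a stable flow has cost zero. Then $sw_i$ is empty. So $w_it$ is saturated, since otherwise $(s,w_i,t)$ would block, and hence the clause bit is saturated. The argument of Lemma~\ref{lem:greedy} then applies to all other vertices. Each clause has a literal whose bit carries positive flow, and the bit of that literal with superscript $0$ is then saturated. By step 3, this never happens for both literals of one variable. So the formula is satisfiable.

Conversely, take a satisfying assignment. Let $x$ be the center of the cell of width $h=1$ that has this assignment as its code. In \eqref{eq:tent} we have $|x_j|\ge1/2$ for $j\le n$, and $x_{n+1}=0$. Consider inputs $(A,B)=(x,-x)+\xi$ with $\|\xi\|_\infty\le0.3$. We claim that
\[
(p_j,q_j)=(x_j,-x_j)+\pi_j\xi-\eta_j ,
\]
where $\pi_j$ is the identity or the swap, $\|\eta_j\|_1\le(j-1)(m+1)\delta\le1/20$, and neither depends on $\xi$.

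Indeed, if this holds in round $j$, then one signal is at least $0.15$ and the other is at most $-0.15$. The bits of the true literal are all $1$, and those of the false literal are all $0$. The positive signal loses $(m+1)\delta$ and stays positive, so the fold acts as a translation, possibly after a swap. This proves the claim by induction.

Since $|x|+0.3\le N/2$, the continuous map
\[
\xi\ \mapsto\ \pi_{n+1}^{-1}\Big(\eta_{n+1}+\frac{(x,-x)+\xi}{2N}\Big)
\]
sends the square $\|\xi\|_\infty\le0.3$ into itself, and so has a fixed point. There $(p_{n+1},q_{n+1})=(A,B)/(2N)$, so step 2 returns the inputs.

Fill all edges accordingly, saturate each $w_it$, and leave each $sw_i$ empty. This flow obeys all the mappings and has cost zero. The only edges wanted by their tails are the edges $sw_i$. They are not wanted by their heads, and they cannot be continued because $w_it$ is saturated. So the flow is stable. \qed

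\end{document}
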